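# Counting distinct elements with $\log m+O(\epsilon^{-2}\log(1/\delta))$ bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit algorithm that approximates the number of distinct elements in a stream over a domain of size $m$ within a factor $1\pm\epsilon$, with probability $1-\delta$. Between elements it keeps $\log_2 m+O(\epsilon^{-2}\log(1/\delta))$ bits, random seeds included. The best earlier bound was $O(\log m+\epsilon^{-2}\log(1/\delta))$. We also prove that the two terms add in the lower bound. For small $\epsilon$, $\delta\le 1/3$ and $\epsilon^{-2}\log(1/\delta)\le m$, the optimum is therefore $\log_2 m+\Theta(\epsilon^{-2}\log(1/\delta))$. For non-uniform algorithms we obtain a similarly sharp answer in terms of a bound on the number of distinct elements.

## 1 Introduction

Consider a stream of elements of $[m]=\{0,\dots,m-1\}$, and let $F_0$ be the number of distinct ones. An algorithm $(\epsilon,\delta)$-*approximates* $F_0$ if, on every stream, it makes one pass and outputs a value in $(1\pm\epsilon)F_0$ with probability at least $1-\delta$. We assume $0<\epsilon\le1/2$ and $0<\delta\le1/3$, and let $n$, with $2\le n\le m$, be a known upper bound on $F_0$. One may always take $n=m$. Logarithms are binary, and
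$$\kappa=\epsilon^{-2}\log(1/\delta),\qquad \Lambda(k)=\log k+\log\log(2m/k)\quad(1\le k\le m).$$
In particular, $\Lambda(m)=\log m$.

The *space* of an algorithm is the number of bits it keeps from one element to the next. Every random bit that is used again later is counted. The parameters $m,n,\epsilon,\delta$ belong to the program, and scratch registers used while handling a single element are not counted. This is the measure to which streaming lower bounds apply. It is also what each additional stream costs when many streams are counted independently.

The problem goes back to Flajolet and Martin [FM85] and Alon, Matias, and Szegedy [AMS99]. Bar-Yossef, Jayram, Kumar, Sivakumar, and Trevisan [BJKST02] asked for a bound of the form $\mathrm{poly}(1/\epsilon)+\log m$. They obtained $\tilde O(\epsilon^{-2}+\log m)$ for fixed $\delta$. Kane, Nelson, and Woodruff [KNW10] improved this to $O(\epsilon^{-2}+\log m)$, with constant update time. Błasiok [Bła20] reached $O(\kappa+\log m)$ for all $\delta$, and Karayel [Kar23] matched this with a mergeable sketch. These results are optimal up to a constant factor, by lower bounds of $\Omega(\log m)$ [AMS99] and $\Omega(\kappa)$ [IW03, Woo04, JW13]. The constant in front of $\epsilon^{-2}$ has been studied when random hash functions are free [PW21].

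At fixed accuracy, nearly all the space of these algorithms goes into hash functions on $[m]$, which cost a multiple of $\log m$ bits. The known lower bounds give only the larger of the two terms. So one may ask whether the bound sought in [BJKST02] holds literally, with coefficient one on $\log m$, and whether both terms must be paid at once. We answer both questions positively.

**Results.** The table compares our bounds with the earlier ones. The lower bound assumes $\epsilon\le1/256$ and $\kappa\le n$.

| Result | Space | Time/element |
|---|---|---|
| [KNW10], fixed $\delta$ | $O(\log m+\epsilon^{-2})$ | $O(1)$ |
| [Bła20] | $O(\log m+\kappa)$ | $\mathrm{poly}(\log m,\log(1/\delta))$ |
| Thm. 1, non-uniform | $\Lambda(n)+O(\kappa)$ | uses fixed tables |
| Thm. 2, explicit | $\log m+O(\kappa)$ | $\mathrm{polylog}(1/(\epsilon\delta))$, and $O(1)$ for fixed $\delta$ |
| Thm. 3, lower bound | $\Lambda(n)+\Omega(\kappa)-O(1)$ | any |

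The explicit algorithm also performs $O(\log m)$ set-up steps over the whole stream, which the last column omits.

For $\epsilon$ below an absolute constant and $\kappa\le n$, the optimal non-uniform space is thus
$$\log n+\log\log(2m/n)+\Theta(\epsilon^{-2}\log(1/\delta)).$$
For $n=m$ it is attained explicitly. At fixed small $\epsilon$ and fixed $\delta$, counting distinct elements takes $\log m\pm O(1)$ bits, about the same as remembering one element. The first algorithm also adapts to its input. Without knowing $F_0$, it keeps only $O(\log F_0+\log\log m+\kappa)$ bits with probability $1-\delta$.

The closest easy bound comes from applying Newman's argument [New91] to an order-independent sketch such as Karayel's. This gives $\log m+O(\log\log m+\kappa)$ bits, non-uniformly. What is new here is the removal of the $\log\log m$ term, an explicit and fast construction, and the additive lower bound. For Equality, private-coin communication is known to comparable precision [LMW21].

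We do not determine the constant in front of $\kappa$. We also leave open whether an explicit algorithm achieves $\Lambda(n)+O(\kappa)$ when $n$ is much smaller than $m$.

Both algorithms reduce the problem to a small domain, where we use the following.

**Fact 1** ([Bła20, KNW10]). *Over a domain $[U]$ with $U\ge1/\epsilon$, one can $(\epsilon,\delta)$-approximate $F_0$ with $O(\kappa+\log U)$ bits and $\mathrm{poly}(\log U,\log(1/\delta))$ time per element. For fixed $\delta$, the time can be made $O(1)$.*

We call such an algorithm a *counter*. A counter is aborted if it exceeds its space bound, and this counts as one of its failures.

## 2 The first algorithm

As in [GT01, BJKST02], we sample the domain at a rate that drops as a *level* rises, and we give short names to the sampled elements. The difference is that we draw the seed gradually. A seed that only has to work for sets of size $k$ needs about $\Lambda(k)$ bits. Far below the top level the seed is therefore short, and the unused space can hold the level. Near the top, the level is described by its small distance from the top.

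**Theorem 1.** *There is a non-uniform algorithm that $(\epsilon,\delta)$-approximates $F_0$ on all streams with $F_0\le n$ and always keeps at most $\Lambda(n)+O(\kappa)$ bits. If $F_0\ge1$, then with probability at least $1-\delta$ it never keeps more than $\Lambda(F_0)+O(\kappa+\log\log(4F_0))$ bits. The non-uniformity consists of read-only tables that depend only on $m,n,\epsilon,\delta$.*

*Proof.* Let $\theta$ be the largest power of two that is at most $c_0\epsilon\delta$, where $c_0\le1/100$ is a small absolute constant. Put
$$Q=\theta^{-6},\quad U=Q^{13},\quad J=\lceil\log_Q n\rceil,\quad \mu_j=1+\min\{j,J-j\},\quad \eta_j=\theta/\mu_j^2 .$$
Then $\log Q=O(\kappa)$ and $\sum_{j=0}^J\eta_j\le4\theta$.

A *filter* for level $j$ is a random map $\phi_j:[m]\to[U]\cup\{\bot\}$ together with a fixed weight $w_j$. It *keeps* $x$ if $\phi_j(x)\ne\bot$. We write $\phi_j(S)$ for the set of its values on $S$ other than $\bot$. For $1\le j\le J$ we require the following of every $S\subseteq[m]$.

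- **(a)** If $|S|\le Q^{j-1}$, then $\Pr[\phi_j(S)\ne\emptyset]\le\theta$.
- **(b)** If $|S|=4^hQ^{j+1}$ for an integer $h\ge0$, then $\Pr[\phi_j(S)=\emptyset]\le2^{-h}\theta+\eta_j$.
- **(c)** If $Q^{j+1}\le|S|\le Q^{j+6}$, then $\Pr[\,w_j|\phi_j(S)|\notin(1\pm\theta)|S|\,]\le2\theta$.

For $j=0$ we require only the conclusion of (c), for all $|S|\le Q^6$.

All the filters share one uniformly random string $r$. The filter $\phi_j$ is determined by the first $\ell_j$ bits of $r$. We need no independence between filters.

The algorithm starts at level $0$. At level $j$ it holds the prefix of $r$ needed by the filters of levels up to $j+1$. It also holds a counter over $[U]$, with parameters $(\epsilon/2,\delta/2)$, for each $i\ge0$ with $j-3\le i\le j$. The counters use coins independent of $r$. An element $x$ is processed in two steps.

1. Give $\phi_i(x)$ to counter $i$, for every current $i$ with $\phi_i(x)\neq\bot$.
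2. If $j<J$ and $\phi_{j+1}$ keeps $x$, move to level $j+1$. Discard counter $j-3$ if it exists, start an empty counter $j+1$, and draw the further bits of $r$ that are now needed.

If the final level is $j$, the output is $w_i$ times the estimate of counter $i=\max\{0,j-3\}$.

**Lemma 1.** *With any filters satisfying (a)–(c), the algorithm errs with probability at most $3\delta/4$. If $F_0\ge1$, its level exceeds $f=\lceil\log_QF_0\rceil$ with probability at most $\theta$.*

*Proof.* Let $S$ be the set of stream elements, which we may assume nonempty. To reach level $f+1$, the filter $\phi_{f+1}$ must keep an element of $S$. By (a), this has probability at most $\theta$.

Next we show that the level does not lag. Fix $i$ with $1\le i\le f-3$. List $S$ in order of first appearance, and cut from the start of the list consecutive groups $G_1,\dots,G_i$ with $|G_g|=4^{i-g}Q^{g+1}$. Their total size is at most $2Q^{i+1}<F_0$.

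Suppose that $\phi_g$ keeps an element of $G_g$ for every $g$. By induction on $g$, the level is at least $g$ once all of $G_g$ has appeared. So level $i$ is reached by the time $2Q^{i+1}$ distinct elements have been processed. By (b), the supposition fails with probability at most
$$\sum_{g=1}^i\big(2^{g-i}\theta+\eta_g\big)\le6\theta .$$
We apply this to the at most four positive values of $i$ in $[f-6,f-3]$.

For each such $i$, let $S_i$ be $S$ without its first $2Q^{i+1}$ elements. Since $Q^{i+2}<F_0\le Q^{i+6}$, we have $|S_i|\ge(1-2/Q)F_0\ge Q^{i+1}$. Apply (c) to $\phi_i$ on both $S_i$ and $S$. If $f\le6$, apply it also to $\phi_0$ on $S$. The failure probabilities so far add up to at most $\theta+24\theta+18\theta\le\delta/4$.

Assume none of these failures occurs. Then the final level lies in $[f-3,f]$. If counter $0$ is read, then $f\le6$, and that counter has received exactly $\phi_0(S)$. Otherwise the counter read has a positive index $i\in[f-6,f-3]$, and the set it has received lies between $\phi_i(S_i)$ and $\phi_i(S)$. In both cases, $w_i$ times the size of the received set is in $(1\pm2\theta)F_0$.

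Once $r$ is fixed, so are the index $i$ and the stream given to counter $i$. That counter therefore fails with probability at most $\delta/2$. Finally, $(1\pm\epsilon/2)(1\pm2\theta)\subseteq1\pm\epsilon$. ∎

We now construct the filters. Let $w_j=Q^j$. Consider first the ideal filter, which keeps each element independently with probability $Q^{-j}$ and gives it an independent uniform name in $[U]$. Its failure probabilities are as follows.

- In (a), it is at most $1/Q$.
- In (b), the probability of keeping nothing from $S$ is at most $Q^j/|S|$.
- In (c), it is at most $1/(\theta^2Q)+Q^{12}/U\le\theta$. The first term is Chebyshev's bound for the number of kept elements, and is absent for $j=0$. The second bounds the expected number of kept pairs with equal names.

We sparsify the ideal filter by Newman's method [New91]. Let $K=\min\{m,Q^{j+6}\mu_j^2\}$. There are at most $(em/K)^K$ sets of size at most $K$. Draw $N$ independent ideal filters, where $N=O(\eta_j^{-2}K\log(2m/K))$ is a large enough power of two. By Hoeffding's inequality and a union bound, some outcome has the following property. For all these sets, the frequencies of the three failure events among the $N$ maps are within $\eta_j/2$ of their ideal probabilities.

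Fix such a table, and let $\phi_j$ be a uniformly chosen row. Then (a) and (c) hold, and so does (b) for $|S|\le K$. If $|S|>K$, pass to a subset of size $K=Q^{j+6}\mu_j^2$. Nothing is kept from it with probability at most $Q^j/K+\eta_j/2\le\eta_j$.

It remains to count bits. For $1\le k\le k'\le m$, the ratio $\log(2m/k)/\log(2m/k')$ lies between $1$ and $1+\log(k'/k)$. Hence
$$\tfrac12\log(k'/k)-O(1)\le\Lambda(k')-\Lambda(k)\le\log(k'/k).\tag{1}$$
Put $k_j=\min\{n,Q^j\}$. Since $k_j\le K\le Q^7\mu_j^2k_j$, we get
$$\ell_j=\log N\le\Lambda(k_j)+O(\log Q+\log\mu_j).\tag{2}$$

The counters take $O(\kappa)$ bits. We write the level as one flag and a self-delimiting code for $\mu_j$, in $O(\log(2\mu_j))$ bits. The level determines the lengths of the other fields.

We have $n/k_j\ge2^{J-j-1}$ and $\mu_j\le J-j+1$. So (1) and (2) show that the stored prefix of $r$ at level $j$ has at most $\Lambda(n)-(J-j)/4+O(\log Q)$ bits. The negative term pays for the level, and the total is $\Lambda(n)+O(\kappa)$.

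If the level never exceeds $f$, only filters with $j\le f+1$ are used. For these, $k_j\le Q^2F_0$ and $\mu_j\le f+2$. The second space bound now follows from (1), (2) and Lemma 1. ∎

## 3 The second algorithm

The second algorithm replaces the tables by arithmetic. Suppose a filter samples a domain of size $2^L$ at rate $2^{t-L}$. We need a seed of about $L-0.9t$ bits, whereas the usual pairwise independent family takes $2L$. We hash into about $2^{L-t}$ buckets with a very short seed, and spend the remaining $L-t$ bits on choosing one bucket.

**Theorem 2.** *There is a uniform algorithm that $(\epsilon,\delta)$-approximates $F_0$ on all streams over $[m]$ and always keeps at most $\log m+O(\kappa)$ bits. On a RAM with words of $\Theta(\log(m/(\epsilon\delta)))$ bits, it spends $\mathrm{polylog}(1/(\epsilon\delta))$ time per element, or $O(1)$ time if $\delta$ is fixed. In addition, it performs $O(\log m)$ set-up steps over the whole stream. Each starts one counter and takes $\mathrm{polylog}(m/(\epsilon\delta))$ further time.*

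*Proof.* Call a family of maps *fast* if a member can be evaluated with $O(1)$ arithmetic operations, given its random seed and a constant number of stored integers, such as primes. The *cost* of the family is the total length of the seed and these integers. Seeds are for now uniform over finite ranges.

For a map $h$ and a nonempty set $S$, let $\mathrm{dist}(h,S)$ be the total variation distance between $h(x)$, for $x$ uniform in $S$, and the uniform distribution on the codomain. Below, $\gamma>0$ is a constant, and $O(\cdot)$ may depend on it.

We use the universal family $x\mapsto((\alpha x+\beta)\bmod p)\bmod v$ of [CW79], whose collision probability is at most $1/v$. We also use the lossless expanders of Kalev and Ta-Shma.

**Fact 2** ([KT22]). *Let $q$ be prime and $16\le\sigma<a<q$. For $y\in\mathbb F_q$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $a$, let $\Gamma_y(f)=(f(y),f'(y),\dots,f^{(\sigma-1)}(y))$. Every set $S$ of such polynomials satisfies*
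$$\sum_{y}|\Gamma_y(S)|\ge|S|\Big(q-\frac{a(\sigma+1)}2\,(q|S|)^{1/(\sigma+1)}\Big).$$

In particular,
$$\mathrm E_y\big[1-|\Gamma_y(S)|/|S|\big]\le a^2\,(|S|/q^\sigma)^{1/(\sigma+1)}.\tag{3}$$

The first lemma gives a hash family whose cost is a small fraction of the input length.

**Lemma 2.** *Let $b\ge1$, let $v\le2^b$ be a positive integer power of two or $1$, and let $0<\eta\le1/2$. There is a fast family $h:[2^b]\to[R]$, with $v\le R\le O(v)$ and cost $\gamma b+O(\log(1/\eta))$, such that every nonempty $S$ satisfies*
$$\mathrm E_h[\mathrm{dist}(h,S)]=O\big(\eta+\sqrt{v/|S|}\big).$$

*Proof.* Let $K=\lceil v/\eta^2\rceil$. The uniform distribution on a set larger than $K$ is an average of uniform distributions on its $K$-subsets. By convexity we may therefore assume $|S|\le K$.

*Condensing.* Let $a\ge17$ be a constant. Choose a prime $q>a$ with $q^a\ge2^b$ and $\log q\le b/a+O(1)$. Read an input, written in base $q$, as a polynomial of degree less than $a$.

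Let $K'=K(a^2/\eta)^a$, and let $\sigma\ge16$ be least with $M=q^\sigma\ge K'$. If $\sigma<a$, apply $\Gamma_y$ with $y$ random. Otherwise leave the input unchanged. Either way the result lies in $[M]$, and by (3) the image of $S$ loses at most an $\eta$ fraction of its size on average.

Move the colliding elements to unused points of $[M]$. This changes the distribution by at most $\eta$ on average. So it suffices to treat the uniform distribution $P$ on a subset of $[M]$ of size $|S|$. Put $\rho=M/v\ge4$. Since $M\le q^{16}K'$, we have $\log\rho\le16b/a+O(\log(1/\eta))$.

*Extracting.* Let $P'$ denote the distribution after the following step, and $\mathbf u$ the uniform distribution on $[R]$.

If $v<\rho$, then $M<\rho^2$. Apply a universal hash function from $[M]$ to $[R]$, with $R=v$. Its cost is at most an absolute constant times $\log\rho$. As in the leftover hash lemma [ILL89], $\mathrm E[R\|P'-\mathbf u\|_2^2]\le R/|S|$.

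If $v\ge\rho$, let $d=\min\{a,\lfloor\log v/\log\rho\rfloor\}$. Choose a prime $p\in[v^{1/d},4v^{1/d}]$, and put $R=p^d\le4^av$. Then $p\ge\rho$, so $p^{d+1}\ge M$. Also $\log p\le2+\max\{b/a,\,2\log\rho\}$. Write a point of $[M]$ as $(u_0,\dots,u_d)\in\mathbb F_p^{d+1}$. For a random $z\in\mathbb F_p$, map it to
$$(u_1-zu_0,\ u_2-z^2u_0,\ \dots,\ u_d-z^du_0).$$
The Fourier coefficient of $P'$ at $\xi\in\mathbb F_p^d$ equals that of $P$ at $(-\sum_i\xi_iz^i,\xi)$. Each frequency $(\xi_0,\xi)$ with $\xi\ne0$ arises for at most $d$ values of $z$. Parseval's identity gives
$$\mathrm E\big[R\|P'-\mathbf u\|_2^2\big]\le\frac dp\cdot\frac{p^{d+1}}{|S|}\le\frac{aR}{|S|}.$$

In both cases, Cauchy–Schwarz bounds the expected distance by $\sqrt{aR/|S|}$. The total cost is $cb/a+O(\log(1/\eta))$, where $c$ does not depend on $a$. Take $a\ge c/\gamma$. ∎

The cost must depend on $t$ rather than on $L$. For this we need an expander of large degree in which a step takes constant time. We adapt the shears of Margulis [Mar73] and Gabber and Galil [GG81].

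**Lemma 3.** *Let $N\ge2$ and $0<\lambda\le1/2$. There are a power of two $D\le(128/\lambda^2)^{14}$ and fast permutations $\pi_e$ of $\mathbb Z_N^2$, for $e\in[D]$, such that every distribution $P$ on $\mathbb Z_N^2$ satisfies $\|\mathrm E_e[\pi_e(P)]-\mathbf u\|_2\le\lambda\|P\|_2$. Here $\mathbf u$ is uniform on $\mathbb Z_N^2$.*

*Proof.* Let $A$ be a power of two in $[64/\lambda^2,128/\lambda^2)$. A label $e$ consists of $\alpha,\beta\in[A]$ and $c,c'\in[A^3]^2$, so $D=A^{14}$. Define
$$\pi_e(z)=T(z+c)+c',\qquad T=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\beta&1\end{pmatrix}.$$
We bound the norm of the averaging operator on the nonzero frequencies $\xi$, represented in $(-N/2,N/2]^2$. Call $\xi$ *low* if $\|\xi\|_\infty<N/(4A^2)$.

Averaging over a shift multiplies the coefficient at $\xi$ by a number of modulus at most $\min\{1,N/(2A^3\|\xi\|_\infty)\}$. This is at most $2/A$ unless $\xi$ is low. The norm is therefore at most $4/A$ plus the norm of the operator $F\mapsto\mathrm E_T[F(T^{\mathsf T}\,\cdot\,)]$ with both its input and its output restricted to low frequencies.

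For low $\xi$ we have $\|T^{\mathsf T}\xi\|_\infty<N/4$, so no reduction modulo $N$ occurs. The restricted operator is thus a submatrix of the operator $\mathcal Y\mathcal X$ on $\ell^2(\mathbb Z^2\setminus\{0\})$, where
$$(\mathcal XF)(\xi)=\mathrm E_\beta F(\xi_1+\beta\xi_2,\xi_2),\qquad(\mathcal YF)(\xi)=\mathrm E_\alpha F(\xi_1,\xi_2+\alpha\xi_1).$$
Both matrices are doubly stochastic.

Let $V=\{\xi:|\xi_1|<|\xi_2|\}$. For $\xi\ne0$, at most two integers $\beta$ put $(\xi_1+\beta\xi_2,\xi_2)$ inside $V$. At most three integers $\alpha$ put $(\xi_1,\xi_2+\alpha\xi_1)$ outside $V$. So $1_V\mathcal X$ has column sums at most $2/A$, and $\mathcal Y1_{V^c}$ has row sums at most $3/A$. By Schur's test,
$$\|\mathcal Y\mathcal X\|\le\|1_V\mathcal X\|+\|\mathcal Y1_{V^c}\|\le\sqrt{2/A}+\sqrt{3/A}.$$
The total is at most $8/\sqrt A\le\lambda$. ∎

We combine the two lemmas in the manner of the high min-entropy extractors and zig-zag conductors of [GW97, RVW00, CRVW02]. A short part of the input chooses an expander step for the rest.

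**Lemma 4.** *Let $0\le t\le L$ be integers, let $w=2^{L-t}$, and let $\eta\le1/2$ be a power of two. There is a fast family $H:[2^L]\to[R]$, with $w\le R\le O(w)$ and cost $\gamma t+O(\log(1/\eta))$, such that every nonempty $S$ satisfies*
$$\mathrm E_H[\mathrm{dist}(H,S)]=O\big(\eta+\sqrt{w/|S|}\big).$$
*Moreover, for each $H$, an input $x$ is determined by $H(x)$ and the last $b$ bits of $x$, where $b\le c(t+\log(1/\eta))$ for an absolute constant $c$.*

*Proof.* Take $D$ from Lemma 3 for $\lambda=\eta2^{-t/2}$. Let $b$ be the least integer with $2^b\ge2^tD/\eta^4$ and $b\equiv L\pmod 2$. This $b$ obeys the stated bound. We use Lemma 2 with $\gamma/(2c)$ in place of $\gamma$. If $b\ge L$, reset $b=L$ and apply that lemma directly.

Otherwise write $x=(x_1,x_2)$, where $x_2\in[2^b]$, $x_1\in\mathbb Z_N^2$ and $N^2=2^{L-b}$. Take independent maps $h,h'$ from Lemma 2, with $v=D/\eta$ and $v=2^{b-t}$ respectively. Put
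$$e=h(x_2)\bmod D,\qquad H(x)=\big(\pi_e(x_1),\,h'(x_2)\big).$$
The bounds on the range and the cost follow from Lemma 2. Given $x_2$ we can compute $e$, and then recover $x_1$ from $\pi_e(x_1)$.

For the distance bound we may assume $|S|\ge w$. Let $x$ be uniform in $S$, and group the elements of $S$ by $x_1$. Groups with fewer than $\eta2^{b-t}$ elements hold at most $\eta w\le\eta|S|$ elements in all. On each other group, Lemma 2 and the choice of $b$ make $h(x_2)$ uniform up to expected distance $O(\eta)$. Reduction modulo $D$ adds at most $\eta$. So, on average over $h$, the pair $(x_1,e)$ is within $O(\eta)$ of a pair in which $e$ is uniform and independent of $x_1$.

The distribution $P$ of $x_1$ has $\|P\|_2^2\le2^b/|S|\le2^t/N^2$. By Lemma 3, a uniform label takes $P$ to within distance $N\lambda\|P\|_2\le\eta$ of uniform. Hence the first coordinate of $H(x)$ is within $O(\eta)$ of uniform, on average over $h$.

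Now fix $h$, and let $S_z$ be the part of $S$ on which the first coordinate equals $z$. The map $x\mapsto x_2$ is injective on $S_z$. By Lemma 2, the second coordinate adds an expected distance of order at most
$$\eta+\sum_{z:\,S_z\ne\emptyset}\frac{|S_z|}{|S|}\sqrt{\frac{2^{b-t}}{|S_z|}}\ \le\ \eta+\sqrt{\frac{N^22^{b-t}}{|S|}}\ =\ \eta+\sqrt{\frac w{|S|}},$$
where the inequality is Cauchy–Schwarz. ∎

*The filters.* We run the algorithm of Section 2 with $n=m$. Let $L=J\log Q$, so that $\log m\le L\le\log m+\log Q$. Let $t_j=(J-j)\log Q$.

Names come from a fingerprint $g:[2^b]\to[U]$. Read the input as a polynomial of degree less than a constant $a$, over a prime field of size about $\max\{2^{b/a},aU\}$ and at least that large. Evaluate it at a random point, and hash the value universally into $[U]$. This is fast and has collision probability at most $2/U$. For large $a$, its cost is $\gamma b+O(\log U)$.

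For level $0$, let $\phi_0=g$ with $b=L$, and let $w_0=1$. A set of size at most $Q^6$ has a collision with probability at most $1/Q$.

For $j\ge1$, take $H$ from Lemma 4 with $t=t_j$, so that $w=Q^j$. Let its parameter $\eta$ be the largest power of two that is at most $\theta^2\eta_j$. Choose $z$ uniformly in $[R]$, put $w_j=R$, and define
$$\phi_j(x)=\begin{cases}g(\text{last }b\text{ bits of }x)&\text{if }H(x)=z,\\ \bot&\text{otherwise.}\end{cases}$$
Let $X$ be the number of kept elements of a nonempty set $S$. Then $\mathrm E[X]\le|S|/Q^j$, and for some constant $C$,
$$\mathrm E\big|RX/|S|-1\big|=2\,\mathrm E_H[\mathrm{dist}(H,S)]\le C\big(\theta^2\eta_j+\sqrt{Q^j/|S|}\big).\tag{4}$$
We fix $\gamma$ below, independently of $c_0$, and then choose $c_0$ so that $C\theta\le1/2$. The failure probabilities are as follows.

- In (a), Markov's inequality gives at most $1/Q$.
- In (b), inequality (4) gives $\Pr[X=0]\le\eta_j/2+2^{-h}\theta$.
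- In (c), inequality (4) shows that $RX\notin(1\pm\theta)|S|$ with probability at most $2C\theta^2\le\theta$. Otherwise $X\le2Q^6$. The kept elements differ in their last $b$ bits, so two of them share a name with probability at most $4/Q\le\theta/2$.

To draw the seed of a filter from $r$, read a prefix of $r$ as an integer and reduce it modulo the number of seeds. With $\log(2/\eta_j)$ extra bits, this changes probabilities by at most $\eta_j/2$. So (a)–(c) hold.

*Space.* The bucket $z$ takes $L-t_j+O(1)$ bits. Since $\mu_j\le t_j+1$, any term $O(\log\mu_j)$ is at most $\gamma t_j+O(1)$. We can therefore fix $\gamma$, as an absolute constant, so that
$$\ell_j\le L-0.9\,t_j+O(\log Q),$$
and so that the stored integers of filter $j$ take at most $0.1\,t_j+O(\log Q)$ bits.

At level $j$ the algorithm holds one prefix of $r$, the integers of at most five filters, the level, and four counters. The total is at most
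$$(L-0.9\,t_j)+0.5\,t_j+O(\log(t_j+2))+O(\kappa)\le\log m+O(\kappa).$$

*Time.* Everything except the counters fits in $O(1)$ words. Each element needs at most five filter evaluations and four counter updates. The evaluations take $O(1)$ arithmetic operations, and Fact 1 bounds the updates.

A set-up step occurs at the start and at each of the at most $J$ changes of level. It starts a counter and finds a constant number of primes in prescribed intervals. Random sampling with the Miller–Rabin test does this in $\mathrm{polylog}(m/(\epsilon\delta))$ time, with total error at most $\delta/4$ over the stream. These coins are independent of $r$ and are discarded. Lemma 1 completes the proof. ∎

*Remark.* For $F_0\le n$ and any constant $\gamma>0$, there is also an explicit algorithm with $(1+\gamma)\log n+O(\log\log m+\kappa)$ bits. Take a constant $\sigma\ge\max\{16,2/\gamma\}$ and $a=\max\{\sigma+1,\lceil\log m\rceil\}$. Take a prime $q$ between $n^{1/\sigma}(a/\theta)^3$ and twice that number. By (3) and Markov's inequality, a random $\Gamma_y$ preserves $F_0$ within a factor $1-\theta$ with probability at least $1-\theta$. Store $q$ and $y$, and apply Theorem 2 over $[q^\sigma]$ with parameters $(\epsilon/2,\delta/2)$. The space is $(\sigma+2)\log q+O(\kappa)$.

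## 4 The lower bound

We run the Equality reduction of [AMS99] and a Hamming distance reduction in the style of [IW03] side by side. For a suitable input, the second forces the useful states into a $2^{-\Omega(\kappa)}$ fraction of all states. The first must then be solved inside such small sets. We count the possibilities by rounding probabilities, as in private-coin lower bounds such as [Kra96].

**Theorem 3.** *Let $\epsilon\le1/256$, $\delta\le1/3$ and $\kappa\le n\le m$. Every algorithm, uniform or not, that $(\epsilon,\delta)$-approximates $F_0$ on all streams of length at most $n$ over $[m]$ keeps at least $\Lambda(n)+c\kappa-O(1)$ bits in the worst case. Here $c>0$ is an absolute constant.*

*Proof.* Let $d=\lfloor c_1\kappa\rfloor$, where $c_1\le1/8$ is a small absolute constant. Suppose first that $d$ is at least a large absolute constant $d_0$. Put
$$\Delta=32\epsilon d,\qquad\alpha=\min\{10\delta,9/10\},\qquad\zeta=19e^{-d/8}\le1 .$$

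**Lemma 5.** *Let $y$ be uniform in $\{\pm1\}^d$, and let $Z$ be any real random variable jointly distributed with $y$. At most a $\zeta$ fraction of the vectors $x\in\{\pm1\}^d$ satisfy $\Pr[|Z-\langle x,y\rangle|\le\Delta]\ge1-\alpha$.*

*Proof.* Let $x,x'$ be two such vectors at Hamming distance $h\ge d/4$. If both their events occur, then $|W|\le\Delta$, where $W=\langle x-x',y\rangle/2$ is a sum of $h$ independent signs. We have $\Delta\le h/2$ and $\Delta^2/h\le4096c_1\log(1/\delta)$. The standard binomial estimates in this range are
$$\Pr[|W|>\Delta]\ge2^{-C(1+\Delta^2/h)},\qquad\Pr[|W|\le\Delta]\le(\Delta+1)/\sqrt h,$$
with $C$ an absolute constant. Let $\delta_0=(2^{-C}/21)^2$.

If $\delta\le\delta_0$ and $c_1$ is small enough, the first estimate is at least $2^{-C}\sqrt\delta>20\delta\ge2\alpha$. But both events occur with probability at least $1-2\alpha$. So no such pair exists.

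If $\delta>\delta_0$, the second estimate is below $1/200$ for small $c_1$ and large $d_0$. Twenty such vectors at pairwise distance at least $d/4$ would then give events whose union has probability at least $20/10-190/200>1$.

In both cases, the vectors in question are covered by $19$ Hamming balls of radius $d/4$. By Hoeffding's inequality, each ball has measure at most $e^{-d/8}$. ∎

Let $\beta=\lfloor n/(8d)\rfloor\ge n/(16d)$. Reserve $2d$ disjoint blocks of $\beta$ domain elements, indexed by $[d]\times\{\pm1\}$. Let $B_x$ be the union of the blocks $(i,x_i)$.

At least $m/2$ elements remain. Let $k=\lfloor n/16\rfloor\ge n/32$. A random $k$-subset of the remaining elements meets a fixed one in at least $k/2$ points with probability at most $2^k(2k/m)^{k/2}\le(n/(2m))^{k/2}$. A greedy choice therefore gives a family $\mathcal A$ of $k$-subsets, with pairwise intersections smaller than $k/2$, such that
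$$\log|\mathcal A|\ge\frac n{64}\log\frac{2m}n.\tag{5}$$

Consider the streams $A',B_x,A,B_y$ with $A,A'\in\mathcal A$. They have length at most $n$. If $A'=A$, the number of distinct elements is
$$v(x,y)=k+\beta\,(3d-\langle x,y\rangle)/2.$$
If $A'\ne A$, it exceeds $v(x,y)+k/2>v(x,y)+2\epsilon n$.

Let the algorithm have $N$ states, and let $P_{A,x}$ be the distribution of its state after $A,B_x$. Suppose it is started in state $s$ and reads $A,B_y$ for a uniform $y$. Let $p(s;A,x)$ be the probability that its output is within $\epsilon n$ of $v(x,y)$. Correctness gives
$$\sum_sP_{A,x}(s)\,p(s;A,x)\ge1-\delta.$$

Let $G(A,x)=\{s:p(s;A,x)\ge1-\alpha\}$. States outside $G(A,x)$ contribute at most $1/10$ to this sum. This is immediate if $\alpha=9/10$, and follows from Markov's inequality if $\alpha=10\delta$.

For fixed $s$ and $A$, the variable $Z=3d-2(\text{output}-k)/\beta$ is defined without reference to $x$. Whenever the output is within $\epsilon n$ of $v(x,y)$, we have $|Z-\langle x,y\rangle|\le2\epsilon n/\beta\le\Delta$. By Lemma 5, $s$ belongs to $G(A,x)$ for at most a $\zeta$ fraction of the vectors $x$. Averaging, we can fix one $x$ such that at least half of the sets $A\in\mathcal A$ satisfy
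$$1\le|G(A,x)|\le g:=\lfloor2\zeta N\rfloor .$$

For each such $A$, define $\tilde P_A$ by setting $P_{A,x}$ to zero outside $G(A,x)$ and rounding its other entries down to multiples of $1/(10g)$. Rounding loses mass at most $1/10$, so
$$\sum_s\tilde P_A(s)\,p(s;A,x)\ge1-\delta-\tfrac15\ge\tfrac7{15}.$$

These vectors are distinct. Indeed, suppose $\tilde P_{A'}=\tilde P_A$ with $A'\ne A$. Then $P_{A',x}\ge\tilde P_A$ entrywise. So on the stream $A',B_x,A,B_y$, the output is within $\epsilon n$ of $v(x,y)$ with probability at least $7/15$, on average over $y$. Every such output is wrong, which contradicts $\delta\le1/3$.

Each $10g\tilde P_A$ is a vector of $N$ nonnegative integers with sum at most $10g$. Therefore
$$\log\frac{|\mathcal A|}2\le\log\binom{N+10g}{10g}\le20\zeta N\log\Big(e+\frac e{20\zeta}\Big)=O\big(\sqrt\zeta\,N\big).$$
The middle step uses $10g\le20\zeta N$ and the fact that $u\log(e+eN/u)$ increases with $u$. Together with (5), this gives
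$$N=\Omega\big(e^{d/16}\,n\log(2m/n)\big),$$
which is the claimed bound on $\log N$.

Finally, if $d<d_0$, then $\kappa=O(1)$. Omit the sets $B_x$ and $B_y$, put $v=k$ and $\zeta=1$, and let $G$ be the set of all states. The same rounding argument gives $\log N\ge\Lambda(n)-O(1)$. ∎

## References

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[BJKST02] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. *RANDOM*, 2002.

[Bła20] J. Błasiok. Optimal streaming and tracking distinct elements with high probability. *ACM Trans. Algorithms*, 16, 2020. arXiv:1804.01642.

[CRVW02] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

[CW79] L. Carter and M. Wegman. Universal classes of hash functions. *JCSS*, 18(2), 1979.

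[FM85] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 31, 1985.

[GG81] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *JCSS*, 22(3), 1981.

[GT01] P. Gibbons and S. Tirthapura. Estimating simple functions on the union of data streams. *SPAA*, 2001.

[GW97] O. Goldreich and A. Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. *Random Structures & Algorithms*, 11(4), 1997.

[ILL89] R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

[IW03] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.

[JW13] T. S. Jayram and D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9(3), 2013.

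[Kar23] E. Karayel. An embarrassingly parallel optimal-space cardinality estimation algorithm. *RANDOM*, 2023. arXiv:2307.00985.

[KNW10] D. Kane, J. Nelson, and D. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.

[Kra96] M. Krause. Geometric arguments yield better bounds for threshold circuits and distributed computing. *Theoretical Computer Science*, 156, 1996.

[KT22] I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022. ECCC TR22-073.

[LMW21] O. Lalonde, N. Mande, and R. de Wolf. Tight bounds for the randomized and quantum communication complexities of Equality with small error. arXiv:2107.11806.

[Mar73] G. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 9(4), 1973.

[New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

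[PW21] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. *STOC*, 2021.

[RVW00] O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors. *FOCS*, 2000.

[Woo04] D. Woodruff. Optimal space lower bounds for all frequency moments. *SODA*, 2004.
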